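# The Number of Values Needed to Identify a Sum of Ridge Functions

Claude

*Autonomous unpublished manuscript*

Let $f(\mathbf x)=\sum_{i=1}^m g_i(\mathbf a^i\cdot\mathbf x)$, where the $g_i$ and $\mathbf a^i$ are unknown. We ask how many exact values of $f$ on the unit ball of $\mathbb R^n$, $n\ge2$, are needed to find the directions $\mathbf a^i$ to any prescribed accuracy. Under a uniform version of the smoothness and nondegeneracy assumptions of Buhmann and Pinkus, and with points chosen in advance, the answer is exactly $m(2m+1)$ for $n=2$, and is of order $m^2+mn$ in general. Suppose instead that the directions are random and that smooth $g_i$ are perturbed by random polynomials of sufficiently high degree, all with a joint density. For fixed $n$ the answer is then asymptotic to an explicit multiple of $m^{n/(n-1)}$, whether or not the points may be chosen adaptively.

## 1. INTRODUCTION

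A function on $\mathbb R^n$ of the form $g(\mathbf a\cdot\mathbf x)$ is called a ridge function, with *direction* $\mathbf a$ and *profile* $g$. Sums of such functions occur in tomography, in projection pursuit and in neural networks; see Pinkus [15]. We are concerned with the set

$$\mathcal R_m=\Big\{\sum_{i=1}^m g_i(\mathbf a^i\cdot\mathbf x):\ |\mathbf a^i|=1,\ g_i\in C(\mathbb R)\Big\},$$

in which both the directions and the profiles are free. Throughout, $n\ge2$.

Buhmann and Pinkus [5] showed how to find the directions of $f\in\mathcal R_m$ from its derivatives of order $2m-1$ at the origin. They assume that the directions are pairwise linearly independent, that the profiles are smooth, and that $g_i^{(2m-1)}(0)\ne0$. If only values of $f$ are available, the derivatives can be replaced by differences. This takes $m(2m+1)$ values when $n=2$, and on the order of $m^2n$ values in general. The accuracy is improved by moving the points closer together, so their number does not depend on it.

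In the plane the directions are described by only $m$ numbers, and one might expect far fewer values to be enough. We show in Section 3 that not one value can be saved, if the points are chosen in advance in the unit ball and the assumptions of [5] are imposed with uniform bounds. On any $m(2m+1)-1$ points, two admissible functions with well separated sets of directions agree. In high dimensions there is a saving: the correct order is $m^2+mn$.

In Section 4 we allow the points to be chosen adaptively and at random, and ask only for success on a typical function. The directions are random, and each smooth profile carries a random polynomial perturbation of high degree. For any joint density, the number of values needed is

$$(1+o(1))\,\frac{((n-1)!)^{1/(n-1)}}{n}\;m^{n/(n-1)},\qquad m\to\infty,\quad n\text{ fixed}.\tag{1.1}$$

This is $m^2/2$ in the plane and $(\sqrt2/3)m^{3/2}$ in $\mathbb R^3$. The lower bound applies even to finding one of the $m$ directions.

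The closest work after [5] is that of Fornasier, Vybíral and Daubechies [11]. They recover linearly independent directions, with high probability, from a number of values that does not depend on the accuracy. For a single ridge function, the dependence of the sampling error on $n$ and on the smoothness is studied in [6, 10, 14]. When the profile is known and analytic, $O(mn)$ values are enough (see Section 5). For smooth profiles and fixed $n$, we know of no earlier lower bound of the present kind that grows faster than linearly in $m$. The exponent in (1.1) also occurs in approximation theory, where $m$ ridge functions do as well as polynomials of degree about $m^{1/(n-1)}$; see Maiorov [13]. A different question from [5], on the smoothness of the profiles, was recently settled by Aliev [1].

Our lower bounds rest on an interpolation result, proved in Section 2. Interpolation by ridge functions at finitely many points is classical [4], and a single generic direction already matches arbitrary data. The profile it requires, however, may become unbounded as the points coalesce. We need bounds that hold for every position of the points.

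## 2. INTERPOLATION AND STABILITY

Let $\Pi$ be the space of real polynomials in $n$ variables, $\Pi_k$ the subspace of degree at most $k$, and $H_k$ the space of homogeneous polynomials of degree $k$. We write $\|p\|$ for the Euclidean norm of the coefficients of $p$. Let $B$ be the closed unit ball, and let $\omega$ be the uniform probability measure on the set $\Omega_m$ of $m$-tuples $A=(\mathbf a^1,\dots,\mathbf a^m)$ of unit vectors.

Let $d=d(m,n)$ be the least integer with $\dim H_d=\binom{n+d-1}{d}>m$, and put

$$\nu(m,n)=\frac{(m+1)(n+d)}{n}.\tag{2.1}$$

In particular $d(m,2)=m$ and $\nu(m,2)=(m+1)(m+2)/2$.

Limits of interpolation conditions are described by polynomial ideals, and we begin with these. The idea of treating the conditions one degree at a time is familiar from de Boor and Ron [9]. The counting inequality below is a weak form of Macaulay's theorem [12].

**PROPOSITION 1.** *Let $I$ be an ideal of $\Pi$ of codimension $N$, where $1\le N<\nu(m,n)$. Then, for almost every $A\in\Omega_m$,*

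$$\Pi=I+\operatorname{span}\{(\mathbf a^i\cdot\mathbf x)^k:\ 1\le i\le m,\ 0\le k<N\}.$$

*Remark.* For $n=2$ the bound is sharp. The ideal generated by $H_m$ has codimension $\nu(m,2)$, and $m$ powers cannot span $H_m$.

*Proof.* Fix a monomial order that refines the total degree. Let $S\subset\mathbb Z_+^n$ consist of the exponents that are not leading exponents of elements of $I$. Then $S$ is a lower set with $N$ elements, and the monomials $\mathbf x^\alpha$ with $\alpha\in S$, $|\alpha|\le k$, form a basis of $(\Pi_k+I)/I$; see [7]. Hence

$$h_k:=\#\{\alpha\in S:|\alpha|=k\}=\dim\,(\Pi_k+I)/(\Pi_{k-1}+I),$$

where $\Pi_{-1}=\{0\}$. Since $S$ is a lower set, $h_k=0$ for $k\ge N$.

If $\alpha\in S$ and $\alpha_j>0$, then lowering $\alpha_j$ by one gives another element of $S$. Therefore, for $k\ge1$,

$$kh_k=\sum_{\substack{\alpha\in S\\|\alpha|=k}}\sum_{j=1}^n\alpha_j\le\sum_{\substack{\beta\in S\\|\beta|=k-1}}\sum_{j=1}^n(\beta_j+1)=(n+k-1)h_{k-1}.$$

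As $k\dim H_k=(n+k-1)\dim H_{k-1}$, the ratio $h_k/\dim H_k$ is nonincreasing. If $h_k\ge m+1$ for some $k$, then $k\ge d$ and

$$N\ge\sum_{j=0}^kh_j\ge h_k\frac{\dim\Pi_k}{\dim H_k}=h_k\,\frac{n+k}{n}\ge\nu(m,n),$$

contrary to our assumption. Thus $h_k\le m$ for every $k$.

The powers $(\mathbf a\cdot\mathbf x)^k$ span $H_k$. So if $h_k>0$, some $h_k$ of them give a basis of $(\Pi_k+I)/(\Pi_{k-1}+I)$. The determinant of the classes of $(\mathbf a^i\cdot\mathbf x)^k$, $i=1,\dots,h_k$, is consequently a nonzero polynomial, homogeneous in each $\mathbf a^i$. For almost every $A$, none of these finitely many determinants vanishes. The assertion follows by induction on $k$. ∎

Now fix $N$ with $1\le N<\nu(m,n)$, and let $Q$ be the space of polynomials of degree less than $N$ in each variable. For $\mathbf c=(c_{ik})\in\mathbb R^{mN}$ put

$$G_{A,\mathbf c}(\mathbf x)=\sum_{i=1}^m\sum_{k=0}^{N-1}c_{ik}(\mathbf a^i\cdot\mathbf x)^k.$$

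We call $A$ *$K$-stable* on a finite set $X$ if for every $p\in Q$ there is a $\mathbf c$ with

$$G_{A,\mathbf c}=p\ \text{ on }X,\qquad|\mathbf c|\le K\|p\|.$$

This is a closed condition on $A$ and the points of $X$ jointly, and it passes to subsets of $X$.

**PROPOSITION 2.** *Let $1\le N<\nu(m,n)$ and $\eta>0$. There is a $K$ such that, for every $X\subset B$ with at most $N$ points,*

$$\omega\{A\in\Omega_m:\ A\text{ is not }K\text{-stable on }X\}\le\eta.$$

*Proof.* Suppose not. Then there are sets $X_l\subset B$, $l=1,2,\dots$, such that $l$-stability on $X_l$ fails on a set of measure greater than $\eta$. Adding points, we may assume that each $X_l$ has exactly $N$ elements. We shall pass to a limit of interpolation projectors, as in the theory of ideal interpolation [8].

For $j=1,\dots,n$ let

$$q_{l,j}(t)=\prod_{\mathbf y\in X_l}(t-y_j).$$

These are monic polynomials of degree $N$ with uniformly bounded coefficients. Define a linear map $R_l:\Pi\to Q$ by replacing each factor $x_j^{\alpha_j}$ of a monomial by its remainder on division by $q_{l,j}(x_j)$. Then $R_l$ is the identity on $Q$, and $R_lp=p$ on $X_l$.

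The subspace $J_l=\{p\in Q:p=0\text{ on }X_l\}$ has codimension $N$ in $Q$, because $Q\supset\Pi_{N-1}$. Let $P_l$ be the orthogonal projector of $Q$ onto $J_l^\perp$. Then $T_l=P_lR_l$ is a projector of $\Pi$ onto $J_l^\perp$. Its kernel is the ideal of polynomials vanishing on $X_l$.

Along a subsequence, the $q_{l,j}$ converge and the $P_l$ converge to a projector of rank $N$. Remainders depend continuously on the coefficients of a monic divisor. Hence the $T_l$ converge, on each $\Pi_k$, to a linear map $T:\Pi\to Q$ of rank $N$.

The kernel of $T$ is an ideal. Indeed, let $Tp=0$ and put $p_l=p-T_lp$. Then $p_l$ vanishes on $X_l$, and $p_l\to p$ in a fixed finite-dimensional space. Thus $T(x_jp)=\lim T_l(x_jp_l)=0$ for each $j$.

By Proposition 1, for almost every $A$ the map $\mathbf c\mapsto TG_{A,\mathbf c}$ has rank $N$. Fix such an $A$. The maps $\mathbf c\mapsto T_lG_{A,\mathbf c}$ converge to this one, so their $N$th singular values exceed $1/l$ for all large $l$ in the subsequence. Their ranges lie in the $N$-dimensional spaces $J_l^\perp$. For these $l$ and any $p\in Q$, we can therefore solve

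$$T_lG_{A,\mathbf c}=T_lp,\qquad|\mathbf c|\le l\|T_lp\|\le l\|p\|.$$

This says that $A$ is $l$-stable on $X_l$. By dominated convergence, the measure of the set on which $l$-stability fails tends to zero along the subsequence. This is a contradiction. ∎

## 3. $\mathcal R_m$

Directions matter only up to sign and order. For unit vectors, and for $A,\tilde A\in\Omega_m$, we therefore set

$$\operatorname{dist}(\mathbf a,\mathbf b)=\min_\pm|\mathbf a\pm\mathbf b|,\qquad\rho(A,\tilde A)=\min_\pi\max_i\operatorname{dist}(\mathbf a^i,\tilde{\mathbf a}^{\pi(i)}),$$

where $\pi$ runs over the permutations. For $\kappa>0$, let $\mathcal F_\kappa$ be the set of functions $f(\mathbf x)=\sum_{i=1}^mg_i(\mathbf a^i\cdot\mathbf x)$ on $B$ such that $A\in\Omega_m$, $g_i\in C^{2m}[-1,1]$, and

$$\operatorname{dist}(\mathbf a^i,\mathbf a^j)\ge\kappa\ \ (i\ne j),\qquad\max_{0\le k\le2m}\|g_i^{(k)}\|_\infty\le1,\qquad|g_i^{(2m-1)}(0)|\ge\kappa.$$

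These are the assumptions of [5, Section 4] made uniform, with one more derivative to control the error of differencing.

Recall that the $r$th powers of at most $r+1$ pairwise linearly independent linear forms are linearly independent. (A product of $r$ directional derivatives annihilates all but any chosen one of them.) Applied with $r=2m-1$ to the Taylor expansion at the origin, this shows that $f\in\mathcal F_\kappa$ determines its directions up to sign and order.

Let $N(m,n)$ be the least $N$ with the following property. For all $\kappa,\varepsilon>0$ there are points $\mathbf x^1,\dots,\mathbf x^N\in B$ and a map $\Phi:\mathbb R^N\to\Omega_m$ such that

$$\rho\big(\Phi(f(\mathbf x^1),\dots,f(\mathbf x^N)),A\big)\le\varepsilon$$

for every $f\in\mathcal F_\kappa$ with directions $A$. The points and the map may depend on $\kappa$ and $\varepsilon$, and nothing is assumed about $\Phi$.

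Consider first $m=1$ and $n=2$. Three nearby values approximate the gradient, and hence the direction. Two values give only one difference quotient. It can be matched by an affine ridge function of moderate slope in any direction that is not nearly orthogonal to the segment joining the points. Thus $N(1,2)=3$. The following example extends this observation to all $m$.

**THEOREM 3.** *Let $n=2$, and let $U_1,\dots,U_{2m}$ be nonempty open arcs of the unit circle, at positive distance from one another with respect to $\operatorname{dist}$. There is a $\kappa>0$ with the following property. For every $X\subset B$ with fewer than $m(2m+1)$ points, there are $\mathbf a^i\in U_i$ and polynomials $g_i$ of degree less than $m(2m+1)$ such that*

$$f(\mathbf x)=\sum_{i=1}^mg_i(\mathbf a^i\cdot\mathbf x)\qquad\text{and}\qquad\tilde f(\mathbf x)=\sum_{i=m+1}^{2m}g_i(\mathbf a^i\cdot\mathbf x)$$

*satisfy the conditions defining $\mathcal F_\kappa$ and agree on $X$.*

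*Proof.* Put $r=2m-1$ and $N=m(2m+1)-1$. Since $\nu(2m-1,2)=m(2m+1)$, Proposition 2 applies to $2m-1$ directions and $N$ points. Choose $\eta$ so that $2m\eta$ is less than the measure of $U_1\times\dots\times U_{2m}$ in $\Omega_{2m}$, and let $K$ be the corresponding constant. Given $X$, we can then choose $\mathbf a^i\in U_i$ so that each of the $2m$ tuples obtained by omitting one direction is $K$-stable on $X$.

Fix $j$. The polynomial $-(\mathbf a^j\cdot\mathbf x)^r$ lies in $Q$, since $r<N$, and has norm at most $2^m$. Interpolate it on $X$ using the other directions. We obtain univariate polynomials $p_{ij}$ of degree less than $N$, with coefficients bounded by $\max\{1,2^mK\}$, such that

$$p_{jj}(t)=t^r,\qquad\sum_{i=1}^{2m}p_{ij}(\mathbf a^i\cdot\mathbf x)=0\quad(\mathbf x\in X).$$

Let $u_{ij}$ be the coefficient of $t^r$ in $p_{ij}$, so that $u_{ii}=1$. Choose $\mathbf s$ uniformly at random in $[-1,1]^{2m}$. Conditioning on all coordinates except $s_i$, we see that $|\sum_ju_{ij}s_j|<1/(4m)$ with probability at most $1/(4m)$. Hence some $\mathbf s$ satisfies

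$$\Big|\sum_{j=1}^{2m}u_{ij}s_j\Big|\ge\frac1{4m},\qquad i=1,\dots,2m.$$

Put $p_i=\sum_js_jp_{ij}$. Then $\sum_ip_i(\mathbf a^i\cdot\mathbf x)=0$ on $X$, and $|p_i^{(r)}(0)|\ge r!/(4m)$. The derivatives of the $p_i$ of orders $0,\dots,2m$ are bounded on $[-1,1]$ by a constant $C$ that depends only on $m$ and $K$.

Take $g_i=p_i/C$ for $i\le m$, and $g_i=-p_i/C$ for $i>m$. The assertion holds with $\kappa$ equal to the smaller of $r!/(4mC)$ and the least distance between two arcs. This number does not depend on $X$. ∎

*Remark.* These profiles lie in a bounded subset of a fixed space of polynomials. The example therefore survives, with a smaller $\kappa$, if we also bound the profiles in any other norm that is finite on polynomials. In particular, it does not help to assume that they are analytic and bounded on a large disc.

**THEOREM 4.** *For every $m\ge1$,*

$$N(m,2)=m(2m+1).$$

*For every $m\ge1$ and $n\ge2$,*

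$$\max\{m(2m+1),\,m(n-1)\}\le N(m,n)\le2m(2m+n-2)+1.$$

*Remark.* The two sides differ by a factor of at most $4$. The upper bound for $n=2$ is essentially that of [5]. The general upper bound uses a dimension count of the kind found in Sontag [17].

*Proof.* In Theorem 3 the directions of $f$ and $\tilde f$ are at $\rho$-distance at least some $\delta>0$ independent of $X$. Any $\Phi$ therefore errs by at least $\delta/2$ on one of the two functions, and so $N(m,2)\ge m(2m+1)$. For $n>2$, apply Theorem 3 to the projection of the points onto the first two coordinates.

Next consider $f_A(\mathbf x)=\sum_i(\mathbf a^i\cdot\mathbf x)^r/r!$, where $r=2m-1$. Let $A$ range over a small coordinate sphere, of dimension $m(n-1)-1$, around a tuple of pairwise linearly independent vectors in $\Omega_m$. All these functions lie in one class $\mathcal F_\kappa$, and opposite points of the sphere are at $\rho$-distance bounded away from zero. If $N<m(n-1)$, the Borsuk–Ulam theorem gives two opposite points for which the $N$ sampled values agree. Hence $N(m,n)\ge m(n-1)$.

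We turn to the upper bounds. Let $\mathcal C\subset\Pi_r$ be the closure of the set of sums $\sum_{i=1}^{2m}p_i(\mathbf a^i\cdot\mathbf x)$ with $\deg p_i\le r$. Polynomial images and closures of semialgebraic sets are semialgebraic, and neither operation increases the dimension [3, Chapter 2]. So $\mathcal C$ is a closed semialgebraic cone of dimension at most

$$M=1+2mr+2m(n-1)=2m(2m+n-2)+1.$$

The set

$$\{(p,\mathbf y^1,\dots,\mathbf y^M):\ p\in\mathcal C,\ \|p\|=1,\ p(\mathbf y^1)=\dots=p(\mathbf y^M)=0\}$$

has dimension at most $(M-1)+M(n-1)<Mn$. Its projection therefore does not cover $B^M$. This gives a set $Y\subset B$ of at most $M$ points on which no nonzero element of $\mathcal C$ vanishes identically. For $n=2$ we take instead a set $Y\subset B$ unisolvent for $\Pi_r$, which has $m(2m+1)$ points. In either case compactness gives a constant $C$ such that

$$\|p\|\le C\max_{\mathbf y\in Y}|p(\mathbf y)|,\qquad p\in\mathcal C.\tag{3.1}$$

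We sample on $\theta Y$, where $0<\theta\le1$. Suppose that $f,\tilde f\in\mathcal F_\kappa$ agree there, and let $q$ be the Taylor polynomial of degree $r$ of $f-\tilde f$ at the origin. Then $q(\theta\mathbf x)$ belongs to $\mathcal C$ and, by Taylor's theorem, is bounded on $Y$ by $\theta^{r+1}$. Applying (3.1) and keeping only the part of degree $r$, we find

$$\Big\|\sum_{i=1}^m\gamma_i(\mathbf a^i\cdot\mathbf x)^r-\sum_{i=1}^m\tilde\gamma_i(\tilde{\mathbf a}^i\cdot\mathbf x)^r\Big\|\le C\,r!\,\theta,\tag{3.2}$$

where $\gamma_i=g_i^{(r)}(0)$ and $\tilde\gamma_i=\tilde g_i^{(r)}(0)$.

Consider the compact set of all $(A,\gamma,\tilde A,\tilde\gamma)$ for which both tuples are $\kappa$-separated, $\kappa\le|\gamma_i|,|\tilde\gamma_i|\le1$, and $\rho(A,\tilde A)\ge\varepsilon$. On this set some $\mathbf a^i$ differs from every $\pm\tilde{\mathbf a}^j$. By the linear independence of the powers, the left side of (3.2) does not vanish there, and so it is bounded away from zero. For small $\theta$, then, (3.2) implies $\rho(A,\tilde A)<\varepsilon$. It remains to let $\Phi$ return the directions of any element of $\mathcal F_\kappa$ that fits the data. ∎

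## 4. RANDOM ELEMENTS OF $\mathcal R_m$

The functions in Theorem 3 were chosen after the points. We now choose the function first, at random, and let the points depend on the values already seen.

Let $d$ and $\nu=\nu(m,n)$ be as in (2.1), and let $e$ be the least integer such that

$$\sum_{s=0}^e\min\{m,\dim H_s\}>m(n-1).\tag{4.1}$$

Fix $g_1^0,\dots,g_m^0\in C^\infty(\mathbb R)$ and an integer $D\ge\max\{\nu,d+e+1\}$. We consider

$$f(\mathbf x)=\sum_{i=1}^m\Big(g_i^0(\mathbf a^i\cdot\mathbf x)+\sum_{k=0}^Dc_{ik}(\mathbf a^i\cdot\mathbf x)^k\Big),\tag{4.2}$$

where $(A,\mathbf c)$ has an absolutely continuous distribution $\mu$ on $\Omega_m\times\mathbb R^{m(D+1)}$. The support of $\mu$ may be as small as we please. These assumptions stand throughout the section.

An *adaptive method* chooses each point $\mathbf x^j\in B$, and finally its output, as a Borel function of the values obtained so far and of a random seed independent of $f$. It may use full knowledge of $\mu$ and the $g_i^0$.

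**THEOREM 5.** *Let $f$ be the random function (4.2), and let $1\le N<\nu(m,n)$. For every $\tau>0$ there is an $\varepsilon>0$ such that every adaptive method which uses at most $N$ values and returns a unit vector $\mathbf b$ satisfies*

$$\mathbb P\Big(\min_i\operatorname{dist}(\mathbf b,\mathbf a^i)\le\varepsilon\Big)\le\tau.$$

*Proof.* By conditioning on the seed, we may assume that the method is deterministic. We may also assume that it uses exactly $N$ distinct points, since unwanted values can be ignored.

Let $\mu_0$ be the product of $\omega$ and the standard Gaussian measure. By absolute continuity, every set of sufficiently small $\mu_0$-measure has $\mu$-measure at most $\tau$. It is thus enough to prove the theorem for $\mu=\mu_0$. Put $\tau'=\tau/(N+2)$.

We first normalize the data. The evaluations at $\mathbf x^1,\dots,\mathbf x^N$ are linearly independent on the space $Q$ of Section 2. The Gram–Schmidt process in the dual of $Q$ turns them into functionals

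$$\lambda_jF=\sum_{l=1}^jw_{jl}F(\mathbf x^l),\qquad w_{jj}>0,$$

which are orthonormal on $Q$ and are defined for every function $F$. Put $y_j=\lambda_jf$. The system is triangular, and $\lambda_j$ depends only on $\mathbf x^1,\dots,\mathbf x^j$. We may therefore regard $\mathbf x^j$ and $\lambda_j$ as Borel functions of $(y_1,\dots,y_{j-1})$, and $\mathbf b$ as a Borel function of $(y_1,\dots,y_N)$.

The $y_j$ are bounded independently of the points. To see this, let $p\in Q$ be the tensor product Hermite interpolant of $f$ whose nodes in each variable are the corresponding coordinates of $\mathbf x^1,\dots,\mathbf x^N$, counted with repetition. Then $p=f$ at these points. In Newton's formula for $p$, the divided differences are bounded by derivatives of $f$ of order at most $nN$ on $[-1,1]^n$. Hence

$$|y_j|=|\lambda_jp|\le\|p\|\le C(1+|\mathbf c|),$$

with $C$ independent of the method. We can thus fix $R$, also independent of the method, so that the event $E_0=\{\max_j|y_j|\le R\}$ has probability at least $1-\tau'$.

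We next bound the conditional densities of the $y_j$. For constants $K_1,\dots,K_N$ to be chosen, let $E_j$ be the event that $A$ is $K_j$-stable on $\{\mathbf x^1,\dots,\mathbf x^j\}$. We have

$$y_j=\beta_j+\mathbf v_j\cdot\mathbf c,\qquad\mathbf v_j=\big(\lambda_j[(\mathbf a^i\cdot\mathbf x)^k]\big)_{i,k},$$

where $\beta_j$ is the contribution of the $g_i^0$. The number $\beta_j$, the vector $\mathbf v_j$ and the event $E_j$ are all determined by $(A,y_1,\dots,y_{j-1})$.

By induction on $j$, the conditional law of $\mathbf c$ given these variables is the standard Gaussian law on the affine subspace defined by $\mathbf v_l\cdot\mathbf c=y_l-\beta_l$, $l<j$. (This is the usual treatment of adaptive Gaussian observations; cf. [18].) Thus $y_j$ is conditionally Gaussian, and its standard deviation is the distance from $\mathbf v_j$ to the span of $\mathbf v_1,\dots,\mathbf v_{j-1}$.

On $E_j$ this distance is at least $1/K_j$. Indeed, by orthonormality there is a $q\in Q$ with $\|q\|=1$ and $\lambda_lq=\delta_{lj}$ for $l\le j$. Interpolating $q$, and using $D\ge N-1$, we get a vector $\mathbf c'$ with $|\mathbf c'|\le K_j$ and $\mathbf v_l\cdot\mathbf c'=\delta_{lj}$ for $l\le j$. This gives the bound on the distance. So on $E_j$ the conditional density of $y_j$ is at most $K_j$.

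Integrating out $y_j,\dots,y_1$ in turn, we obtain, for every Borel set $Z\subset\Omega_m\times\mathbb R^j$,

$$\mathbb P\big(\{(A,y_1,\dots,y_j)\in Z\}\cap E_1\cap\dots\cap E_j\big)\le K_1\cdots K_j\int_{\mathbb R^j}\omega(Z_{\mathbf y})\,d\mathbf y,$$

where $Z_{\mathbf y}=\{A:(A,\mathbf y)\in Z\}$. In particular, if $\omega(Z_{\mathbf y})\le\eta$ for all $\mathbf y$, then restricting $\mathbf y$ to $[-R,R]^j$ gives

$$\mathbb P\big(\{(A,y_1,\dots,y_j)\in Z\}\cap E_0\cap\dots\cap E_j\big)\le(2R)^jK_1\cdots K_j\,\eta.\tag{4.3}$$

This also holds for $j=0$.

We now choose the constants successively. Suppose that $0\le j<N$ and that $K_1,\dots,K_j$ are fixed. Choose $\eta$ so that the right side of (4.3) equals $\tau'$, and let $K_{j+1}$ be given by Proposition 2 for this $\eta$. The points $\mathbf x^1,\dots,\mathbf x^{j+1}$ depend only on $y_1,\dots,y_j$. Hence (4.3) applies to the failure of $E_{j+1}$, and

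$$\mathbb P\big(E_0\cap\dots\cap E_j\cap E_{j+1}^c\big)\le\tau'.$$

It follows that $E_0\cap\dots\cap E_N$ has probability at least $1-(N+1)\tau'$.

Finally, choose $\varepsilon$ so small that, for every unit vector $\mathbf b$,

$$\omega\{A:\min_i\operatorname{dist}(\mathbf b,\mathbf a^i)\le\varepsilon\}\le\frac{\tau'}{(2R)^NK_1\cdots K_N}.$$

By (4.3) with $j=N$, the method succeeds with probability at most $(N+2)\tau'=\tau$. None of our choices depended on the method. ∎

*Remark.* Take $n=2$ and $g_i^0(t)=t^{2m-1}/(2\,(2m-1)!)$. For small $\kappa$ we can choose $\mu$ so that $f\in\mathcal F_\kappa$ almost surely. Thus even adaptive random methods need $(m+1)(m+2)/2$ values to reach every accuracy on $\mathcal F_\kappa$ with probability $1/2$. In the plane they gain less than a factor of $4$ over Theorem 4.

We next show that Theorem 5 is asymptotically sharp. In [5] the directions are read from one homogeneous part of the Taylor expansion. We use several consecutive parts, starting just above degree $d$.

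**THEOREM 6.** *Let $f$ be the random function (4.2), and let $\varepsilon,\tau>0$. There are $\binom{n+d+e+1}{n}$ points of $B$, chosen in advance, and a Borel function of the values of $f$ at these points which is within $\rho$-distance $\varepsilon$ of $A$ with probability at least $1-\tau$.*

*Proof.* Call $A$ *regular* if, for every $k$, any set of at most $\dim H_k$ of the powers $(\mathbf a^i\cdot\mathbf x)^k$ is linearly independent. The conditions with $k\ge m-1$ follow from pairwise independence. So the regular tuples form a semialgebraic set of full measure.

Write $V_k(A)=\operatorname{span}\{(\mathbf a^i\cdot\mathbf x)^k:i=1,\dots,m\}$. By the multinomial formula, the dimension of the span of a finite family of powers $(\mathbf b\cdot\mathbf x)^k$ equals the rank of evaluation on $H_k$ at the corresponding vectors $\mathbf b$.

Let $A$ be regular, and let $\mathbf b$ be a unit vector different from every $\pm\mathbf a^i$. We claim that some element of $H_{d+1}$ vanishes on $A$ but not at $\mathbf b$. Since $\dim H_d>m$, there are $F_i\in H_d$ with $F_i(\mathbf a^l)=\delta_{il}$. If some $F_i(\mathbf b)\ne0$, multiply $F_i$ by a linear form vanishing at $\mathbf a^i$ but not at $\mathbf b$. Otherwise take $F_0\in H_d$ with $F_0(\mathbf b)\ne0$, and multiply $F_0-\sum_{i=1}^mF_0(\mathbf a^i)F_i$ by $\mathbf b\cdot\mathbf x$. This proves the claim.

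Now let $\tilde A$ also be regular, and suppose that exactly $j\ge1$ of its members are *new*, that is, different from every $\pm\mathbf a^i$. A linear combination of the forms just found gives an $F\in H_{d+1}$ that vanishes on $A$ and at none of the new vectors.

Let $k=d+1+s$ with $s\ge0$. Evaluation on $A$ has rank $m$ on $H_k$. The subspace $FH_s\subset H_k$ vanishes on $A$, and evaluation at the new vectors has rank $\min\{j,\dim H_s\}$ on it, because $\tilde A$ is regular. Therefore

$$\dim\big(V_k(A)+V_k(\tilde A)\big)\ge m+\min\{j,\dim H_s\}.$$

Both summands have dimension $m$. So their intersection has codimension at least $\min\{j,\dim H_s\}$ in $V_k(A)$.

Put $r=d+e+1$ and $W(A)=\bigoplus_{k=d+1}^rV_k(A)$. By (4.1), the codimension of $W(A)\cap W(\tilde A)$ in $W(A)$ is at least

$$\sum_{s=0}^e\min\{j,\dim H_s\}\ge\frac jm\sum_{s=0}^e\min\{m,\dim H_s\}>j(n-1).$$

For fixed $A$, the regular tuples with exactly $j$ new members form a semialgebraic set of dimension at most $j(n-1)$. The union of the spaces $W(A)\cap W(\tilde A)$, over all regular $\tilde A$ with $\rho(A,\tilde A)>0$, is thus a semialgebraic set of dimension less than $\dim W(A)$.

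The part of the Taylor expansion of $f$ in degrees $d+1,\dots,r$ is, for fixed $A$, an affine function of $\mathbf c$ with range $W(A)$. By Fubini's theorem, almost surely $A$ is regular and this part lies outside the union above. Choose a compact set $\mathcal K$ of such parameters $(A,\mathbf c)$ with $\mu(\mathcal K)\ge1-\tau$.

Two functions with parameters in $\mathcal K$ and with $\rho(A,\tilde A)\ge\varepsilon$ have different Taylor polynomials of degree $r$. By compactness, the difference $q$ of these polynomials satisfies $\|q\|\ge\delta$ for a fixed $\delta>0$.

Let $Y\subset B$ be unisolvent for $\Pi_r$, so that $Y$ has $\binom{n+r}n$ points. If the two functions agree on $\theta Y$, where $0<\theta\le1$, then $q(\theta\mathbf x)=O(\theta^{r+1})$ on $Y$, uniformly over $\mathcal K\times\mathcal K$. Hence $\|q\|=O(\theta)$, which is impossible for small $\theta$.

For such a $\theta$ we sample on $\theta Y$ and return the directions of a parameter in $\mathcal K$ that fits the data, or a fixed tuple if there is none. Taking the lexicographically least such parameter makes this rule Borel. ∎

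**COROLLARY 7.** *For the random function (4.2), let $N_\mu$ be the least $N$ such that, for every $\varepsilon>0$, some adaptive method using $N$ values finds $A$ to within $\rho$-distance $\varepsilon$ with probability at least $1/2$. Then*

$$\frac{(m+1)(n+d)}n\le N_\mu\le\binom{n+d+e+1}{n}.$$

*For fixed $n$, both bounds have the asymptotic form (1.1). The same bounds hold if the points must be chosen in advance.*

*Proof.* The inequalities follow from Theorems 5 and 6. From $\dim H_{d-1}\le m<\dim H_d$ we get $d\sim((n-1)!\,m)^{1/(n-1)}$.

Let $e_0$ be the least integer with $\dim\Pi_{e_0}>m(n-1)$. Then $e_0=O(m^{1/n})$, so that $\dim H_{e_0}\le m$ for large $m$. For such $m$ we have $e=e_0$, and thus $e=o(d)$. The two bounds are therefore asymptotic to $md/n$ and $d^n/n!$, and each of these has the form (1.1). ∎

## 5. $\mathcal N_m$

It is instructive to compare these results with the network model of [5],

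$$\mathcal N_m=\Big\{\sum_{i=1}^mc_i\,\sigma(\mathbf a^i\cdot\mathbf x-b_i):\ \mathbf a^i\in\mathbb R^n\setminus\{\mathbf 0\},\ b_i,c_i\in\mathbb R\Big\},$$

in which $\sigma$ is known. Sontag [17] proved that, in a real analytic family with $p$ parameters, $2p+1$ generic experiments distinguish any two members that can be distinguished at all. For real analytic $\sigma$, it follows that $2m(n+2)+1$ generic values determine an element of $\mathcal N_m$. Further bounds for networks with a known transfer function are given in [16, 19], and uniqueness of the weights is discussed in [2].

Now apply Corollary 7 with $g_i^0(t)=c_i\sigma(d_it-b_i)$, where the $c_i$, $d_i$ and $b_i$ are fixed and known. Once each unit is perturbed as in (4.2), however slightly, the number of values needed for arbitrary accuracy has order $m^{n/(n-1)}$ for fixed $n$. The superlinear growth is thus caused by not knowing the profiles exactly, although we never ask to recover them.

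Our results concern only the number of values. We make no claim that the maps used in the upper bounds can be computed efficiently. The constants $\kappa$ in Theorem 3 and $\varepsilon$ in Theorem 5 come from compactness and are not explicit, and $\varepsilon$ depends on $\mu$. We have not determined $N(m,n)$ exactly for $n\ge3$, nor the exact number of adaptively chosen values needed for $\mathcal F_\kappa$.
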